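# On the Optimal Contours for Approximation by Exponential Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, the least number of complex exponentials that approximate $f(bx)$ on a fixed interval with accuracy $e^{-\lambda b}$, where $\lambda>0$ is fixed and $b\to\infty$. Here $f$ is any entire function of exponential type whose Laplace transform continues along all paths avoiding a finite set and is multivalued (in a certain half-plane, if the interval does not contain $0$). The number of terms is asymptotic to $b$ times the mass of a measure on finitely many analytic arcs, determined by a free boundary problem with a unique solution. The scaled exponents of all asymptotically shortest sums are distributed according to this measure. This is a counterpart, for exponential sums, of the Gonchar–Rakhmanov–Stahl theorem. For the Bessel function $J_0$ it gives explicitly, in this regime, the contour whose existence Beylkin and Monzón inferred from their computations.

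## 1. Introduction

We study how many exponentials are needed to approximate a given function on a finite interval, and where their exponents must lie. Beylkin and Monzón [2] found numerically that very short sums often suffice, and that their exponents line up along curves in the complex plane. In this paper we identify these curves and compute the number of terms.

Two examples from [2] explain the question. For $1/x=\int_0^\infty e^{-tx}dt$, short sums come from quadratures, and the contour of integration is known in advance. The second example is

$$J_0(bx)=\frac1{2\pi i}\oint \frac{e^{bsx}}{\sqrt{s^2+1}}\,ds,\qquad 0\le x\le 1 .$$

Here the integral can be collapsed onto any arc from $-i$ to $i$, and nothing in the formula favors one arc. Yet for $b=100\pi$ and accuracy about $10^{-11}$, the 28 nodes computed in [2] lie on a definite curve. Beylkin and Monzón suggested that their algorithm discretizes an integral over a least oscillatory contour. They left open both the choice of this contour and the optimal number of terms, which appeared to be $\mathcal O(\log b)+\mathcal O(\log\epsilon^{-1})$ for accuracy $\epsilon$.

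We consider the following general problem. Let

$$f(x)=\frac1{2\pi i}\oint F(s)e^{sx}\,ds, \tag{1.1}$$

where the integral is over a large circle. We assume that $F$ is holomorphic near infinity, vanishes there, and continues analytically along every path that avoids a finite set $A$. The singularities may be of any type, and there may be infinitely many branches. This class contains every entire function of exponential type that satisfies a linear differential equation with polynomial coefficients. Given an interval $I=[\alpha,\beta]$, let $M(b,\epsilon)$ be the least $M$ for which there are complex $w_m,s_m$ with

$$\Big|f(bx)-\sum_{m=1}^M w_m e^{bs_mx}\Big|\le\epsilon\qquad\text{for all }x\in I. \tag{1.2}$$

Fix $\lambda>0$, and suppose that $F$ is multivalued in the sense of (2.2) below. We construct a contour $S$ and a measure $\nu$ on it, of mass $|\nu|$, such that

$$M(b,e^{-\lambda b})=|\nu|\,b+o(b).$$

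The exponents $s_m$ of *any* sums of this length and accuracy are distributed according to $\nu$. For $J_0$ on $[0,1]$, both $S$ and $\nu$ are given by elliptic integrals, and

$$|\nu|=\frac{2\lambda}{\pi^2}\log\frac{2\pi e}{\lambda}+\mathcal O\Big(\lambda^2\log\frac1\lambda\Big),\qquad\lambda\to0. \tag{1.3}$$

For $b=100\pi$ and $e^{-\lambda b}=10^{-11}$ we get $|\nu|b\approx27.5$, against the 28 terms found in [2]. Formula (1.3) also shows that the additive bound above cannot hold uniformly in $b$ and $\epsilon$, since it would force $|\nu|=\mathcal O(\lambda)$.

For completely monotone functions, where the contour is the real axis, geometric error bounds are given by Braess and Hackbusch [3]. See [11] for recent constructions and references, and [5] for order-of-magnitude lower bounds for particular correlation functions. The model for our result lies in rational approximation. Stahl [14] constructed the extremal cuts of a multivalued function, and Gonchar and Rakhmanov [8] used them to find the exact geometric rate of approximation. For functions with finitely many branches and branch points, Baratchart, Stahl and Yattselev [1] showed that all asymptotically optimal rational approximants have the same distribution of poles.

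These theorems do not cover (1.2), because a finite interval introduces a second free boundary. The interpolation points become Fourier frequencies of $I$, so their density cannot exceed the Nyquist density. Constraints of this kind were introduced by Rakhmanov [12] for discrete orthogonal polynomials. We borrow several ideas:

- the symmetry condition on the contour and the use of multipoint Padé approximants, from [8, 14];
- the rationality of the Fourier coefficients of exponential sums, from [6];
- the variational derivation of a quadratic differential, as in [10];
- the passage to subharmonic limits, in the spirit of [7].

In Section 2 we state the free boundary problem and prove a lemma on which both bounds rest. Section 3 contains the main theorems and the lower bound, and Section 4 constructs sums that attain it. We give examples in Section 5. The free boundary problem is solved in the appendix.

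## 2. Preliminary Considerations: Properties of Extremal Potentials

We write $V_\nu(s)=\int\log|s-z|\,d\nu(z)$ and $\ell=\beta-\alpha>0$, and we let $\mu$ be arc length on $i\mathbb R$. We fix $\rho_0$ with $A\subset\{|s|<\rho_0\}$, so that $F$ is holomorphic for $|s|\ge\rho_0$.

### 2.1. Limits of subharmonic functions

We count the constant $-\infty$ as subharmonic. Let $v_b$ be a sequence of subharmonic functions in a domain, locally uniformly bounded above. Then a subsequence converges almost everywhere to a subharmonic function $v$, and also in $L^1_{loc}$ unless $v\equiv-\infty$. Moreover,

$$\limsup\,\max_C\,(v_b-\varphi)\le\max_C\,(v-\varphi) \tag{2.1}$$

for compact $C$ and continuous $\varphi$ [9, Theorem 4.1.9]. We pass to such subsequences without further mention.

We use two more standard facts. Closed countable sets are removable for subharmonic functions that are locally bounded above [13, Theorem 3.6.1]. If a subharmonic function lies below an upper semicontinuous one almost everywhere, then it does so everywhere.

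### 2.2. The free boundary problem

For $\lambda>0$ put

$$\Psi(s)=\lambda+\max(\alpha\operatorname{Re}s,\ \beta\operatorname{Re}s),$$

so that $\Delta\Psi=\ell\mu$. We say that $F$ is *single-valued on* an open set $G$ if some holomorphic function on $G\setminus A$ agrees with $F$ for large $|s|$. Our standing assumption is

$$F\text{ is not single-valued on }\{\Psi>0\}. \tag{2.2}$$

If $0\in I$, this just says that $F$ is multivalued. Otherwise $\{\Psi>0\}$ is a half-plane, outside which $|e^{bsx}|\le e^{-\lambda b}$ on $I$.

**Definition 2.1.** A continuous subharmonic function $U$ on $\mathbb C$ is an *extremal potential* if the following conditions hold.

(a) The function $p=\Psi-U$ is nonnegative and tends to $0$ at infinity.

(b) $U$ is harmonic outside $E\cup S$. Here $E=\{s\in i\mathbb R:U(s)=\lambda\}$, and $S$ is a compact union of finitely many analytic arcs. Near each point of $S$ outside a finite set $Z\supset A$, there is a conformal coordinate $\xi+i\eta$ in which $S=\{\eta=0\}$ and $U=|\eta|$.

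(c) $F$ is single-valued on $\{U>0\}$. At each point of $S\setminus Z$, its continuations $F_+$ and $F_-$ from the two sides of $S$ are distinct germs.

We call $S$ the *contour* and set $\nu=\frac1{4\pi}\Delta U|_S$. In the coordinate of (b), $d\nu=d\xi/2\pi$.

We record some consequences. The function $p$ is subharmonic off $S\cup E$, is nonnegative, and vanishes on $E$. Hence it is subharmonic off $S$. If $S$ were empty, then $p\equiv0$, contradicting (c) and (2.2). Define $\sigma$ by $2\pi\sigma=\ell\mu-\Delta U|_E$. Then

$$0\le\sigma\le\frac{\ell\mu}{2\pi},\qquad \sigma=\frac{\ell\mu}{2\pi}\ \text{ off }E,\qquad p=V_\sigma-2V_\nu,\qquad|\sigma|=2|\nu|. \tag{2.3}$$

To check the last two relations, note that $p(1/s)$ is subharmonic and finite at $0$, so $\int\log(2+|z|)\,d\sigma<\infty$. The function $V_\sigma-2V_\nu-p$ is harmonic and bounded above by $\mathcal O(\log|s|)$, so it is constant. Letting $s\to+\infty$ gives both relations. Since $U-2V_\nu$ is harmonic near $S$, the potentials $V_\nu$ and $V_\sigma$ are continuous.

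The set $\mathbb C\setminus S$ is connected. Indeed, $U\le0$ on any bounded component, while $U>0$ on both sides of $S\setminus Z$. Also, $U$ vanishes on no open set, because every component of $\mathbb C\setminus(S\cup E)$ has a boundary point in $E$ or in $S\setminus Z$. If $0\in I$, the minimum principle therefore gives $U>0$ off $S$.

### 2.3. Subharmonicity across the contour

Let $\tilde F$ equal the branch in (c) on $\{U>0\}\setminus A$, and $0$ elsewhere. For holomorphic functions $Q$ and $P$, depending on $b$, put

$$u_b=\frac1b\log|Q|-V_\nu,\qquad v_b=\frac1b\log\max\big\{|Q|,\ |Q\tilde F-P|\,e^{bU}\big\}-V_\nu. \tag{2.4}$$

**Lemma 2.2.** *Suppose that $b^{-1}\log(|Q|+|P|)$ is locally uniformly bounded above in a domain $G$. Along a subsequence, $u_b\to u$ and $v_b\to v$ almost everywhere, where $u\le v$ and both $u+V_\nu$ and $v$ are subharmonic in $G$. If $v$ equals a finite constant near a point of $S$, then $u$ equals that constant on a nonempty open set.*

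*Proof.* The assertion about $u+V_\nu$ follows from Section 2.1. Enlarge $Z$ by the zeros of $F_+-F_-$ on $S\setminus Z$ and by the critical points of $U$ in $\{U=0\}\setminus S$. The resulting set $Z'$ is closed and countable. We claim that near each point of $G\setminus Z'$, the function $v_b$ differs from a subharmonic function by $\mathcal O(1/b)$.

This is clear where $U\ne0$. Near a zero of $U$ off $S$, continue $\tilde F$ analytically from the side where $U>0$. This alters $\tilde F$ by a bounded amount, and only where $e^{bU}\le1$. So the maximum in (2.4) changes by a bounded factor.

Near a point of $S$, put $Y_\pm=QF_\pm-P$, where $F_+$ comes from $\eta>0$. Then $|Y_+-Y_-|\asymp|Q|$, with constants independent of $b$. For $\eta>0$ it follows that

$$\max\{|Q|,|Y_+|e^{b\eta}\}\asymp\max\{|Y_-|,|Y_+|e^{b\eta}\},$$

and symmetrically for $\eta<0$. The function $h=V_\nu-|\eta|/2$ is harmonic, and on both sides of $S$ we obtain

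$$v_b=\max\{v_b^+,v_b^-\}+\mathcal O(1/b),\qquad v_b^\pm=\frac1b\log|Y_\pm|\pm\frac\eta2-h .$$

Both $v_b^\pm$ are subharmonic, which proves the claim.

A diagonal argument now gives a limit $v$ that is subharmonic in $G\setminus Z'$. Since $\tilde F$ does not depend on $b$, almost everywhere

$$v\le\limsup b^{-1}\log(|Q|+|P|)+\max(U,0)-V_\nu .$$

Thus $v$ is locally bounded above in $G$, and $Z'$ is removable.

Finally, suppose that $v=\max\{v^+,v^-\}$ equals a constant $c$ near a point of $S$, which we may take outside $Z'$. By the maximum principle one of the two limits, say $v^+$, is identically $c$ there. For $\eta<0$ we then have

$$\lim b^{-1}\log|Y_+|=c+V_\nu,\qquad\lim b^{-1}\log|Y_-|\le c+V_\nu-|\eta|.$$

Since $|Q|\asymp|Y_+-Y_-|$, it follows that $u=c$ for $\eta<0$. □

## 3. Theorems on the Number and Location of the Exponents

Let $f$ be as in (1.1), let $\lambda>0$, and assume (2.2).

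**Theorem 3.1.** *There is exactly one extremal potential. If $b^{-1}\log\epsilon_b^{-1}\to\lambda$, then its measure $\nu$ satisfies*

$$\lim_{b\to\infty}\frac{M(b,\epsilon_b)}b=|\nu|.$$

**Theorem 3.2.** *Let $\nu$ be the measure of an extremal potential. Suppose that sums with $n_b$ terms satisfy (1.2) with $\epsilon\le e^{-\lambda b+o(b)}$. Then:*

1. *$\liminf n_b/b\ge|\nu|$.*
2. *If $n_b/b\to|\nu|$, then $b^{-1}\sum_m\delta_{s_m}\to\nu$ weakly.*
3. *If $n_b/b\to|\nu|$ and $0\in I$, then $\sum_m w_m/(s-s_m)\to\tilde F(s)$ in area measure on bounded sets.*

**Remark 3.3.** When $0\in I$, parts 2 and 3 give a precise sense in which every asymptotically shortest sum discretizes the integral (1.1) collapsed onto $S$. No assumption is made on the size of the weights or exponents, or on how they were found.

**Remark 3.4.** If $\alpha>0$, the theorems also apply to Laplace integrals such as $x^{-\gamma}=\Gamma(\gamma)^{-1}\int_0^\infty t^{\gamma-1}e^{-tx}dt$, $\gamma>0$. Truncation at $t=T>\lambda/\alpha$ gives a function of the form (1.1), and changes $f(bx)$ on $I$ by $o(e^{-\lambda b})$.

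*Proof (of Theorem 3.2).* We may assume that $n_b/b\to\kappa<\infty$, and we write $n=n_b$. Let

$$r(s)=\sum_m\frac{w_m}{s-s_m},\qquad \mathcal E(x)=f(bx)-\sum_mw_me^{bs_mx},$$

and let $Q$ be a nonzero multiple of $\prod_m(s-s_m)$. For $x\in\{\alpha,\beta\}$ define the entire function

$$P_x(s)=Q(s)\Big(r(s)+b\int_0^x\mathcal E(t)e^{-bst}\,dt\Big).$$

Insert $\mathcal E(t)=\frac1{2\pi i}\oint(F-r)(z)e^{bzt}dz$. For $s$ outside the circle of integration we get

$$Y_x(s):=Q(s)F(s)-P_x(s)=\frac{Q(s)e^{-bxs}}{2\pi i}\oint\frac{(F-r)(z)e^{bxz}}{s-z}\,dz .$$

So $e^{bxs}Y_x$ is holomorphic for $|s|\ge\rho_0$ and is $\mathcal O(|s|^{n})$ at infinity. Normalize $Q$ so that the maximum of $|Q|+|Y_\alpha|+|Y_\beta|$ on $|s|=\rho_0$ is $1$. The maximum principle gives

$$|Q(s)|+|e^{bxs}Y_x(s)|\le e^{Cb}|s|^n,\qquad|s|\ge\rho_0. \tag{3.1}$$

Consequently Lemma 2.2 applies in $\mathbb C$ to the pairs $(Q,P_\alpha)$ and $(Q,P_\beta)$. Call the limits $u$, $v_\alpha$ and $v_\beta$. By the normalization, $v_\alpha$ and $v_\beta$ are not both identically $-\infty$.

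We now use the accuracy of the approximation. We have $P_\beta-P_\alpha=bQ\int_I\mathcal E(t)e^{-bst}dt$, and therefore

$$v_\alpha\le\max(v_\beta,u+\theta),\qquad v_\beta\le\max(v_\alpha,u+\theta), \tag{3.2}$$

where $\theta=U-\lambda+(|\alpha|+|\beta|)|\operatorname{Re}s|$. Since $u\le v_\alpha$ and $u\le v_\beta$, neither limit is identically $-\infty$. Since $\theta\le0$ on $i\mathbb R$, the two limits agree there. Define

$$v=v_\alpha\ \text{ for }\operatorname{Re}s\le0,\qquad v=v_\beta\ \text{ for }\operatorname{Re}s\ge0 .$$

This function is subharmonic in $\mathbb C$. Near a point of $S\cap i\mathbb R$ we have $\theta<0$, so $v_\alpha=v_\beta$. For $\delta>0$, (3.2) shows that $\max(v_\alpha,u+\delta)=\max(v_\beta,u+\delta)$ in a neighborhood of $i\mathbb R$. Hence $\max(v,u+\delta)$ is subharmonic off $S$, and so is its decreasing limit $v$ as $\delta\to0$.

For large $|s|$ we may replace $\tilde F$ by $F$ in (2.4) without changing the limit. Then (3.1) and $U\le\Psi$ yield

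$$v(s)\le(\kappa-|\nu|)\log|s|+C .$$

As $v\not\equiv-\infty$, this forces $\kappa\ge|\nu|$, which is part 1.

If $\kappa=|\nu|$, then $v$ is bounded above and so equals a constant $c$. The function $u\le c$ is subharmonic in the connected set $\mathbb C\setminus S$, and it attains $c$ there by Lemma 2.2. Hence $u\equiv c$, that is, $b^{-1}\log|Q|\to V_\nu+c$ in $L^1_{loc}$. Taking Laplacians gives part 2, since the total masses converge as well.

Finally, $u=v$ implies $\limsup b^{-1}\log|\tilde F-P_x/Q|\le-U$ almost everywhere in the half-plane where $v_x$ is used. If $0\in I$, then $U>0$ almost everywhere, and $|P_x/Q-r|\le b\ell\epsilon$ in that half-plane. So every subsequence has a further subsequence along which $r\to\tilde F$ almost everywhere. This proves part 3. □

*Proof (of Theorem 3.1).* Existence is Theorem 7.1. For any extremal potential, Proposition 4.1 below gives sums with error at most $e^{-\lambda b+o(b)}$ and at most $|\nu|b+o(b)$ terms.

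Let $U'$ be a second extremal potential. Part 1 of Theorem 3.2, used in both directions, gives $|\nu|=|\nu'|$. Part 2 then gives $\nu=\nu'$. On the open set $\{p>p'\}$ we have $\sigma=\ell\mu/2\pi\ge\sigma'$, so $p-p'$ is subharmonic there. It vanishes on the boundary and at infinity, so this set is empty. By symmetry, $U=U'$.

The lower bound for $M(b,\epsilon_b)$ is part 1 of Theorem 3.2. Proposition 4.1 gives $\limsup M(b,\epsilon_b)/b\le|\nu_{\lambda'}|$ for every $\lambda'>\lambda$. The upper bound follows by letting $\lambda'\downarrow\lambda$ and using the second assertion of Theorem 7.1. □

## 4. A Construction of Asymptotically Shortest Sums

**Proposition 4.1.** *Let $U$ be an extremal potential and $\delta>0$. For all large $b$, (1.2) can be satisfied with $M\le(|\nu|+\delta)b$ and $\epsilon=e^{-(\lambda-\delta)b}$.*

It suffices to prove this along a subsequence of any given sequence $b\to\infty$, and with $C\delta$ in place of $\delta$. It also suffices to bound the error in $L^2(I)$. Indeed, $f'$ has the transform $sF(s)-f(0)$, for which $U$ is again extremal. Integrating an $L^2$ approximation of $f'(bx)$, with any zero exponent slightly perturbed, gives a uniform approximation of $f(bx)$. This costs one term and a factor $\mathcal O(b)$ in the error.

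### 4.1. Interpolation of the Fourier coefficients

Let $D(s)=e^{b\beta s}-e^{b\alpha s}$, and let $\Lambda=\frac{2\pi i}{b\ell}\mathbb Z$ be its zero set. The functions $e^{bzx}$, $z\in\Lambda$, form an orthogonal basis of $L^2(I)$. We normalize the Fourier coefficients of $\varphi$ as $be^{b\alpha z}\int_I\varphi(x)e^{-bzx}dx$. Those of $e^{bsx}$ are then $D(s)/(s-z)$, and those of $f(bx)$ are

$$c(z)=\frac1{2\pi i}\oint_{|s|=\rho_0}\frac{F(s)D(s)}{s-z}\,ds,\qquad z\in\Lambda. \tag{4.1}$$

These are the values on $\Lambda$ of the entire part $c$ in the Laurent decomposition $FD=c+N_0$, where $N_0(\infty)=0$.

We first choose interpolation points. Assign to $z\in\Lambda$ the segment from $z$ up to the next point of $\Lambda$. Put $z$ in the set $X$ if the integer part of $b\,\sigma(\{\operatorname{Im}s\le y\})$ increases as $iy$ crosses this segment. By (2.3), $b^{-1}\sum_{z\in X}\delta_z\to\sigma$, and $\#X\le2n$ with $n=\lceil b|\nu|\rceil$. Moreover, every point of $\Lambda\setminus X$ is within $2\pi/(b\ell)$ of $E$. Let

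$$\omega(s)=\exp\Big(b\int\log^+|z|\,d\sigma\Big)\prod_{z\in X}\frac{s-z}{\max(1,|z|)},\qquad H=\frac D\omega .$$

Then $H$ is entire, and in $L^1_{loc}$

$$b^{-1}\log|\omega|\to V_\sigma,\qquad b^{-1}\log|H|\to\Psi-\lambda-V_\sigma=U-\lambda-2V_\nu. \tag{4.2}$$

The second limit is uniform on compact subsets of $\mathbb C\setminus E$, where $H$ eventually has no zeros.

Next choose a polynomial $Q\ne0$ of degree at most $n$ such that, in the Laurent decomposition $FHQ=P+N$ with $P$ entire, we have $N=\mathcal O(s^{-n-1})$. This imposes $n$ linear conditions on $n+1$ coefficients. The function

$$\Pi=Qc-\omega P=\omega N-QN_0 \tag{4.3}$$

is entire and $\mathcal O(s^{n-1})$. So it is a polynomial of degree less than $n$, and $Qc=\Pi$ on $X$.

### 4.2. The interpolation error

Normalize $Q$ so that the maximum of $|Q|+|N|$ on $|s|=\rho_0$ is $1$. Outside this circle, $|Q|\le|s/\rho_0|^n$ and $|N|\le|s/\rho_0|^{-n}$. In particular, $Q$ and $P$ are locally bounded by $e^{\mathcal O(b)}$. Consider

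$$\max\Big\{\frac1b\log|Q|-V_\nu,\ \ \frac1b\log|HQ\tilde F-P|+\lambda+V_\nu\Big\}.$$

This function is subharmonic on $\{U>0\}\setminus A$, a set containing $E\setminus A$. Off $E$, by (4.2), it agrees up to a locally uniform $o(1)$ with the function $v_b$ of the pair $(Q,P/H)$. By Lemma 2.2 and the removability of $A$, it has a limit that is subharmonic in $\mathbb C$.

For large $|s|$ we may again replace $\tilde F$ by $F$, so that $HQ\tilde F-P$ becomes $N$. Thus the limit is bounded above and is not identically $-\infty$. It is therefore constant, and after rescaling $Q$ we may take it to be $0$. As in Section 3, Lemma 2.2 gives

$$b^{-1}\log|Q|\to V_\nu\quad\text{in }L^1_{loc}. \tag{4.4}$$

So the zeros of $Q$ are distributed according to $\nu$, and $\deg Q=n-o(b)$.

Let $z\in\Lambda\setminus X$ be at distance at least $\delta$ from $A$. Since $H(z)=0$, we have, uniformly in $z$,

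$$|P(z)|\le e^{-b(\lambda+V_\nu(z))}(2+|z|)^{o(b)},\qquad|\omega(z)|\le e^{bV_\sigma(z)}(2+|z|)^{o(b)}. \tag{4.5}$$

On bounded sets this is (2.1). For large $z$, apply (2.1) to $N$ and $\omega$ on an arbitrarily large circle. Then apply the maximum principle to $s^nN$ and $s^{-2n}\omega$ outside it, using that $V_\nu-|\nu|\log|s|$ and $V_\sigma-2|\nu|\log|s|$ tend to $0$.

We also need a lower bound for $Q$. Let $Q_1$ be the monic factor formed by the zeros within $\frac12\operatorname{dist}(S,E)$ of $S$. There are $o(b)$ other zeros $a_j$, and (4.4) gives

$$|Q(s)|=e^{o(b)}|Q_1(s)|\prod_j\frac{|s-a_j|}{\max(1,|a_j|)} .$$

Since $\max(1,|a|)\le(2+|z|)\max(1,|z-a|)$, we obtain for $z\in\Lambda\setminus X$

$$|Q(z)|\ge e^{bV_\nu(z)}(2+|z|)^{-o(b)}\prod_j\min(1,|z-a_j|). \tag{4.6}$$

For each $j$, the sum of $\log^+|z-a_j|^{-1}$ over $\Lambda$, omitting a nearest point to $a_j$, is $\mathcal O(b)$. Hence the product in (4.6) is less than $e^{-\delta b}$ at only $o(b)$ points of $\Lambda$.

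Call these points *exceptional*, together with the points of $\Lambda$ within $\delta$ of $A$ and the zeros of $Q$ in $X$. If there are $n_0$ such zeros, then there are at most $n_0+C\delta b$ exceptional points. On $\Lambda\setminus X$ we have $V_\sigma-2V_\nu=p=o(1)$. So (4.3), (4.5) and (4.6) give, at every nonexceptional $z\in\Lambda$,

$$|c(z)-\Pi(z)/Q(z)|\le e^{-(\lambda-\delta)b}(2+|z|)^{o(b)}. \tag{4.7}$$

### 4.3. Passage to an exponential sum

Let $k=4\lceil\delta b\rceil$ and $\rho>\rho_0$. By (4.1), on $\Lambda$ we have $(z/\rho)^kc(z)=T(z)+c_k(z)$, where $T$ is a polynomial of degree less than $k$ and

$$c_k(z)=\frac1{2\pi i}\oint_{|s|=\rho_0}\frac{F(s)D(s)(s/\rho)^k}{s-z}\,ds .$$

Fix $\rho$, depending on $\delta$, so large that $|c_k(z)|\le e^{-\lambda b}/(1+|z|)$ on $\Lambda$. Put

$$r(z)=\frac{\Pi(z)/Q(z)+T(z)}{1+(z/\rho)^k},\qquad\text{so that}\qquad c-r=\frac{c-\Pi/Q+c_k}{1+|z/\rho|^k}\ \text{ on }\Lambda .$$

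By (4.7), for large $b$ we have $|c-r|\le e^{-(\lambda-2\delta)b}/(1+|z|)$ at all nonexceptional points.

The function $r$ vanishes at infinity, because $\deg Q=n-o(b)$. It has at most $n-n_0+k$ poles, because the zeros of $Q$ in $X$ are also zeros of $\Pi$. Perturb these poles so that they are simple and lie off $\Lambda$. This changes $r$ arbitrarily little in $\ell^2$ of the nonexceptional points.

By partial fractions, $r|_\Lambda$ is now the sequence of Fourier coefficients of a sum of at most $n-n_0+k$ exponentials. For each exceptional $z$, add the multiple of $e^{bzx}$ that makes the coefficient at $z$ exact. The resulting sum has at most $(|\nu|+C\delta)b$ terms. By Parseval's identity, its $L^2$ error is $\mathcal O(e^{-(\lambda-2\delta)b})$. This proves Proposition 4.1. □

## 5. Examples

In this section $I=[0,1]$.

### 5.1. The Bessel function

Define $a>1$ and $a'\in[0,1)$ by

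$$\int_1^a\sqrt{\frac{a^2-t^2}{t^2-1}}\,dt=2\lambda,\qquad\int_{a'}^1\sqrt{\frac{t^2-a'^2}{1-t^2}}\,dt=\min(2\lambda,1).$$

For $k\in\{a,a'\}$ and $\operatorname{Im}z>0$ let

$$\Phi_k(z)=\frac12\int_1^z\sqrt{\frac{t^2-k^2}{t^2-1}}\,dt,$$

where the root tends to $1$ at infinity.

**Proposition 5.1.** *Let $A=\{i,-i\}$ and let $F$ be multivalued, as it is for $f=J_0$. Then $S$ is the arc from $-i$ to $i$ formed by the points $iz$ with $\operatorname{Im}z>0$ and $\operatorname{Im}\Phi_a(z)=\operatorname{Im}\Phi_{a'}(z)$. Moreover, $d\nu=|d(\Phi_a-\Phi_{a'})|/2\pi$, and*

$$|\nu|=\frac1{2\pi}\left(\int_0^1\sqrt{\frac{a^2-t^2}{1-t^2}}\,dt-\int_0^{a'}\sqrt{\frac{a'^2-t^2}{1-t^2}}\,dt\right). \tag{5.1}$$

*Proof.* Use the variable $z=x+iy=is$, in which $\Psi=\lambda+\max(y,0)$. Extend $U_1=\operatorname{Im}\Phi_a$ and $U_2=\operatorname{Im}\Phi_{a'}$ evenly in $y$. Both are also even in $x$. On the real line they behave as follows.

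- $U_1$ vanishes for $|x|\le1$, increases to $\lambda$ at $|x|=a$, and then stays constant.
- $U_2$ vanishes for $|x|\ge1$, increases inward to $\min(\lambda,\frac12)$ at $|x|=a'$, and is constant on $[-a',a']$.

At infinity, $U_1=|y|/2+\lambda+o(1)$ and $U_2=|y|/2+o(1)$. Put

$$U=U_1+U_2\ \text{ for }y\ge0,\qquad U=|U_1-U_2|\ \text{ for }y\le0 .$$

The maximum principle in each half-plane gives condition (a).

Near a real point with $|x|>1$, the function $U$ is $U_1$ plus the odd reflection of $U_2$, and the latter is harmonic. The derivative $\partial_yU_1(x,+0)=\operatorname{Re}\Phi_a'(x)$ is zero for $1<|x|\le a$ and positive for $|x|>a$. So $U$ is subharmonic there, and harmonic off $E$. For $|x|<1$ the roles of $U_1$ and $U_2$ are exchanged. The points $\pm1$ are removable.

In the lower half-plane, $U_1-U_2$ is bounded and harmonic. It has no critical points, since $\Phi_a'\ne\Phi_{a'}'$. Its boundary values are negative on $(-1,1)$, and positive for $|x|>1$ and at infinity. By the maximum principle, its zero set is a single analytic arc from $-1$ to $1$. This gives (b).

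The complement of this arc on the sphere is simply connected, so $F$ is single-valued there. The jump is not identically zero because $F$ is multivalued. This gives (c). Finally, $2\pi|\nu|$ is the increment of $\Phi_a-\Phi_{a'}$ from $-1$ to $1$, which is (5.1). □

In terms of complete elliptic integrals,

$$2\pi|\nu|=a\,\mathbf E(1/a)-\mathbf E(a')+(1-a'^2)\mathbf K(a').$$

As $\lambda\to0$, both $a-1$ and $1-a'$ equal $d+\mathcal O(d^2)$, where $d=4\lambda/\pi$. The two integrals in (5.1) are then $1\pm\frac d2(1+\log\frac8d)+\mathcal O(d^2\log\frac1d)$, which gives (1.3). In the same limit, the boundary values of $(U_1-U_2)/\lambda$ tend boundedly to $\operatorname{sign}(|x|-1)$. So, away from the imaginary axis, $S$ tends to the left half of the unit circle.

For the data of [2] we have $\lambda\approx0.0806$, $a\approx1.10$ and $a'\approx0.89$, and $|\nu|b\approx27.5$. This comparison is only an illustration, since Theorem 3.1 has no explicit error term.

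### 5.2. The number of terms on long intervals

The leading term of (1.3) is a case of a general rule.

**Proposition 5.2.** *Let $F$ be multivalued and extend holomorphically to $\operatorname{Re}s>0$. Let $k$ be the number of points of $i\mathbb R$ around which this branch is not single-valued. Then*

$$|\nu_\lambda|=\Big(\frac k{\pi^2}+o(1)\Big)\lambda\log\frac1\lambda,\qquad\lambda\to0 .$$

*If $k=0$, then $|\nu_\lambda|=\mathcal O(\lambda)$.*

*Proof.* We use the energy $W$ and the admissible pairs $(K,p)$ of the appendix. By uniqueness, the minimizing function is $p=\Psi-U$ for every large $R$. Let $W_\lambda$ be the minimum, and put $L=\log\lambda^{-1}$.

For $\lambda'>\lambda$, testing with $(\lambda'/\lambda)p$ shows that $W_\lambda\le W_{\lambda'}\le(\lambda'/\lambda)^2W_\lambda$. So $W_\lambda$ is locally Lipschitz. Next test with $p+\delta\chi$, where $\chi\in C_c^\infty(\{p>0\})$ equals $1$ near the nondegenerate components of $K$. By (7.1),

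$$W_{\lambda+\delta}\le W_\lambda+4\pi|\nu_\lambda|\delta+\mathcal O(\delta^2)$$

for small $\delta$ of either sign. Hence $dW_\lambda/d\lambda=4\pi|\nu_\lambda|$ almost everywhere. By Theorem 3.1, $|\nu_\lambda|$ is nondecreasing. It therefore suffices to prove

$$(2k/\pi-o(1))\lambda^2L\le W_\lambda\le(2k/\pi)\lambda^2L+\mathcal O(\lambda^2). \tag{5.2}$$

For the upper bound, join the $k$ branch points, and the points of $A$ with negative real part, by horizontal segments to a vertical segment far to the left. Leave the other points of $A$ isolated. Take $p=\lambda\chi$, where $\chi$ has compact support, equals $1$ on these segments, and vanishes on $i\mathbb R$ except within distance $\lambda$ of the branch points. Near a branch point $z_0$ take

$$\chi=\big(1-\tfrac2\pi|\arg(z_0-s)|\big)_+\quad\text{for }\lambda<|s-z_0|<r_0,$$

with $r_0$ small and fixed. Elsewhere $\chi$ can be chosen bounded and with bounded Dirichlet integral. This gives the upper bound.

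For the lower bound, we claim that for small $\lambda$ every circle $|s-z_0|=r$ with $\lambda L^2<r<r_0$ meets $K$. Suppose that one does not. Fix a ray from $z_0$ into the right half-plane that avoids the rest of $A$. Since $F$ branches at $z_0$, the ray must meet $K$ at some distance $t\ge r$ from $z_0$. That component of $K$ contains a point of $A\setminus\{z_0\}$, and $p\ge\operatorname{Re}s$ on it.

Thus $p(z_0+ts)/t$ is at least a fixed $c>0$ on a continuum of diameter at least $c$ in a fixed disk. Such continua have capacity bounded below. By Poincaré's inequality, the energy of this function, which equals $W_\lambda/t^2$, is bounded below as well. This contradicts the upper bound in (5.2), and the claim follows.

Since $\int p\,d\mu\le W_\lambda$, we have $p(z_0+ir)+p(z_0-ir)\le\lambda/L$ for all these radii outside a set on which $\int dr/r=\mathcal O(1)$. For each remaining radius, one of the two half-circles contains a point where $p\ge\lambda$. By the Cauchy–Schwarz inequality,

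$$\frac12\int_{|s-z_0|=r}|\nabla p|^2\,|ds|\ge\frac{(2\lambda-\lambda/L)^2}{2\pi r}.$$

Integrating in $r$ and summing over the branch points completes (5.2). □

## 6. Conclusions

For the functions (1.1) satisfying (2.2), and for accuracy $e^{-\lambda b}$, one free boundary problem determines both the length of the shortest exponential sums and the distribution of their exponents. Its solution depends on $f$ only through the branching of the Laplace transform.

The results are of leading order and keep $\lambda$ fixed as $b\to\infty$, so they do not cover a fixed accuracy. We have also not analyzed the Hankel matrix algorithm of [2]. Theorem 3.2 applies to its output, as to that of any method, whenever that output is asymptotically shortest.

## 7. Appendix

**Theorem 7.1.** *Under (2.2), an extremal potential exists. Moreover, every sequence $\lambda_j\downarrow\lambda$ has a subsequence, with extremal potentials for $\lambda_j$ and for $\lambda$, such that $\limsup|\nu_{\lambda_j}|\le|\nu_\lambda|$.*

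### 7.1. A minimum problem

Let $B_R=\{|s|<R\}$, with $R$ large. Call a pair $(K,p)$ *admissible* if:

- $K$ is compact, $A\subset K\subset\overline B_R$, and every component of $K$ meets $A$;
- $F$ extends holomorphically to the unbounded component of $\mathbb C\setminus K$;
- $p\in H^1_{loc}(\mathbb C)$, $p\ge0$, and $p\ge\Psi$ quasi-everywhere on $K$.

We minimize

$$W(p)=\frac12\int_{\mathbb C}|\nabla p|^2+\ell\int p\,d\mu .$$

The infimum is bounded independently of $R$. By Poincaré's inequality, a minimizing sequence has a subsequence with $p_j\to p$ weakly in $H^1_{loc}$ and $K_j\to K$ in the Hausdorff metric.

The first two conditions pass to the limit. Limits of continua are continua, and a loop from a distant base point that avoids $K$ also avoids $K_j$ for large $j$.

For the third condition we use Šverák's theorem [15], [4, Chapter 4]. It states that if compact sets $K_j\subset\overline B_R$ with a bounded number of components converge to $K$, then weak limits of functions in $H_0^1(B_{R+1}\setminus K_j)$ belong to $H^1_0(B_{R+1}\setminus K)$. We apply it to $(\Psi-p_j)_+$ times a cutoff function. Since $W$ is lower semicontinuous, $(K,p)$ is a minimizer.

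We show that, for large $R$, every minimizer gives an extremal potential $U=\Psi-p$. Since $\Delta\Psi=\ell\mu$, for compactly supported $\varphi\in H^1$ we have

$$W(p-\varphi)-W(p)=\frac12\int\big(|\nabla(U+\varphi)|^2-|\nabla U|^2\big). \tag{7.1}$$

### 7.2. Variation of the function

We may always increase $p$, so $U$ is subharmonic by (7.1). Let $K'$ be the union of the nondegenerate components of $K$; the other points of $K$ lie in $A$. A continuum is not thin at any of its points, while a polar set is thin everywhere [13, Section 3.8]. Hence $U\le0$ at every point of $K'$, and $S_0=K'\cap\{U=0\}$ is compact.

Let $\varphi\ge0$ be smooth and supported near a point outside $S_0$. Then $(p-t\varphi)_+$ is admissible for small $t>0$, and

$$W((p-t\varphi)_+)\le\frac12\int|\nabla(p-t\varphi)|^2+\ell\int p\,d\mu .$$

So $p$ is subharmonic off $S_0$, and thus $0\le\Delta U\le\ell\mu$ there.

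Put $\nu=\frac1{4\pi}\Delta U|_{S_0}$ and $S=\operatorname{supp}\nu$. Then $U-2V_\nu$ is continuous. Since $U=0$ on $S$, the restriction of $V_\nu$ to $S$ is continuous. By the continuity principle [13, Theorem 3.1.3], $V_\nu$ is continuous in $\mathbb C$, and hence so is $U$.

Near a point of $i\mathbb R\setminus(S_0\cup E)$, variations of both signs are admissible. Therefore $U$ is harmonic off $S\cup E$.

### 7.3. Variation of the set

Transport $K$ and $U$ by the flow of a smooth vector field compactly supported in $(B_R\cap\{p>0\})\setminus A$. For small times this preserves admissibility. By (7.1) the Dirichlet integral of $U$ is stationary, which means that $q=(2\,\partial U/\partial s)^2$ satisfies $\bar\partial q=0$ on that set.

In each open half-plane $\pm\operatorname{Re}s>0$, the function $p$ is superharmonic. So it is either positive there or identically zero, and in the second case $q$ is constant there. Thus $q$ is holomorphic in $B_R\setminus(E\cup A)$. Being locally integrable, it has at most simple poles at the points of $A\setminus E$.

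Where $q\ne0$, choose a coordinate $\zeta=\xi+i\eta$ with $q\,ds^2=-d\zeta^2$. Then $\nabla U=\pm\nabla\eta$ almost everywhere. Since $U$ is subharmonic, on any convex region of the $\zeta$-plane we get

$$U=\phi(\eta),\qquad\phi\text{ convex},\qquad|\phi'|=1\text{ almost everywhere}. \tag{7.2}$$

### 7.4. Behavior at large distances

For fixed $r_0>0$ let

$$m(r)=p(ir)+r\int_{|s|=r}|\nabla p|^2\,|ds|+\int_{||s|-r|<r_0}|\nabla p|^2 .$$

Then $\int_1^\infty m(r)\,dr/r\le CW(p)$. For almost every $r$ we also have $\max_{|s|=r}p\le m(r)+\sqrt{2\pi m(r)}$. So $p$ tends to $0$ along a sequence of expanding circles. Since $p$ is subharmonic outside $\overline B_R$, condition (a) follows.

Similarly, we can choose $r\in(\sqrt R,R/2)$ so that $m(r)$ and $\max_{|s|=r}p$ tend to $0$ as $R\to\infty$. We claim that $\Gamma=\{|s|=r,\ U>0\}$ is connected for large $R$. If $0\in I$, it is the whole circle, because $\Psi\ge\lambda$.

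Otherwise assume $\alpha>0$, the case $\beta<0$ being symmetric, and take $r_0=\lambda/(2\alpha)$. On the circle, $U$ has the sign of $\Psi$ except within $o(1)$ of the two points where $\operatorname{Re}s=-\lambda/\alpha$. On the disks of radius $r_0$ about these points, $\nabla U\to(\alpha,0)$ in $L^2$. Hence $q\to\alpha^2$ uniformly on smaller disks.

With the appropriate sign of $\eta$, we then have $\phi'=1$ in (7.2) outside a set of small measure. By convexity, $\phi'=1$ throughout fixed smaller disks. There $\nabla U$ is uniformly close to $(\alpha,0)$, while the circle is nearly horizontal. So $U$ changes sign exactly once near each of the two points, and the claim follows.

By the maximum principle, every component of $\{U>0\}$ is unbounded. So $\Gamma$ is joined to infinity in $\{U>0\}$ by a path outside $B_r$. Consequently the branch of $F$ defined by $K$ agrees near $\Gamma$ with the original $F$.

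If $K$ meets the circle, replace it by $(K\cap\overline B_r)\cup(\partial B_r\setminus\Gamma)$. The two branches of $F$ fit together along $\Gamma$, every component still meets $A$, and $U\le0$ on the added arc. So the new pair is again a minimizer, with the same $p$. We may also fill in the bounded components of $\mathbb C\setminus K$, since $U\le0$ on them.

We can therefore assume that $K\subset\overline B_r$ and that $\mathbb C\setminus K$ is connected. By Sections 7.2 and 7.3, $q$ is now holomorphic in all of $\mathbb C\setminus(E\cup A)$.

### 7.5. The arcs and the jump

Let $s_0\in S$. The function $q$ does not vanish identically near $s_0$. Otherwise $U$ would vanish on a component of $\mathbb C\setminus E$, hence on a half-plane, contrary to (a).

So $q$ has a finite order $k\ge-1$ at $s_0$. There is a local coordinate $t$ in which $q\,ds^2=-d\zeta^2$ with $\zeta=t^{(k+2)/2}$ [16, Section 6]. The set $\{\eta=0\}$ consists of $k+2$ rays, and $\zeta$ maps each sector between them onto a half-disk.

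Apply (7.2) in each sector. Since $U(s_0)=0$, and since near $s_0$ the function $U$ is harmonic where it is nonzero, we get $U=|\eta|$ or $U=-|\eta|$ in the sector. Across each ray, subharmonicity leaves two possibilities: either $U$ is harmonic, or $U=|\eta|$ on both sides. Thus $S$ is locally a union of some of these rays, and compactness gives (b).

Since $K\subset\{U\le0\}\cup A$, the function $F$ is single-valued on $\{U>0\}$. Near a point of $S\setminus Z$, the sets $K$ and $S$ coincide. Suppose that $F_+=F_-$ there, and remove from $K$ a short open arc $\gamma$ through that point. The remaining set has finitely many components, and $F$ is holomorphic in its connected complement.

A component $C$ that misses $A$ has a simply connected neighborhood $G$, disjoint from the other components, with $G\setminus C$ connected. By the monodromy theorem $F$ extends to $G$, so $C$ may be deleted as well. We obtain a minimizer with the same $p$ whose set misses $\gamma$. By Section 7.2, $U$ is then harmonic across $\gamma$, contradicting $U=|\eta|$. This proves (c).

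### 7.6. Dependence on the accuracy

Let $\lambda_j\downarrow\lambda$. The estimates of Section 7.4 are locally uniform in $\lambda$, so one $R$ serves for all large $j$. Let $(K_j,p_j)$ be minimizers for $\lambda_j$. They are admissible for $\lambda$. Conversely, a minimizer for $\lambda$ becomes admissible for $\lambda_j$ when we add $(\lambda_j-\lambda)\chi$, where $\chi\ge0$ is a cutoff function equal to $1$ on $\overline B_R$.

Hence $(K_j,p_j)$ is a minimizing sequence for $\lambda$, and a subsequence converges to a minimizer $(K,p)$. The positive measures $\Delta U_j$ converge vaguely to $\Delta U$, and $K_j\to K$. Since $K\cap E$ is finite and $\Delta U$ has no atoms,

$$\limsup4\pi|\nu_{\lambda_j}|\le\limsup\Delta U_j(K_j)\le\Delta U(K)=4\pi|\nu_\lambda|.\qquad\square$$
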